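# Slow Convergence of the Majorization Method for Multidimensional Scaling in Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study metric scaling, with unit weights and in $p\ge2$ dimensions, of the distances between $n$ points sampled from a space of higher dimension. The population has a bounded density, locally bounded away from zero, and finite moments of all orders. We prove that, with probability tending to one, the majorization algorithm has convergence rate at least $1-n^{-1/7}\log^2 n$ at every local minimum whose covariances satisfy two explicit inequalities. Suppose in addition that principal components $p-1$ and $p$ have different variances, and that the variance outside the first $p$ components is small. Then the result covers the global minimum and all other local minima of low stress, and there are exponentially many of these. For normal data that are exactly $p$-dimensional, the rate at the exact solution is at most $1-c/\log n$.

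**Keywords:** Multidimensional scaling; Majorization; Rate of convergence; Local minima; Large samples.

## 1. Introduction

The majorization algorithm of Guttman (1968) and de Leeuw (1977), now known as SMACOF, is the standard method for least squares multidimensional scaling. De Leeuw (1988) showed that its rate of convergence at an isolated local minimum is an eigenvalue of the derivative of the Guttman transform, which he called the *level*. He also reported that the level is usually near one, and he predicted that both slow convergence and local minima would get worse in larger problems. These last statements are the ones that matter most to users, and they rested on numerical experience.

In this paper we prove them for the most common use of the method, which is to map a large sample into fewer dimensions than it has. Take, for instance, a normal population with distinct principal variances, nearly all of whose variance lies in $p\ge 2$ dimensions. If all of it does, the level of the exact solution is at most $1-c/\log n$. If a small positive amount lies elsewhere, then large samples have exponentially many local minima with good fit, and every local minimum with good fit has level at least $1-n^{-1/7}\log^2n$. The theorem on the level is more general. It needs neither normality nor good fit, but only a regular population and a condition on the covariances of the solution.

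The reason is geometrical. Some objects that lie far from the fitted subspace have two stable positions in the map, and others have only one. In passing from one kind to the other we must meet objects all of whose stable positions are nearly flat minima. A large sample contains many such objects, and they slow the algorithm down. The difficulty is that the solution depends on these same objects, is not unique, and has no regularity that we know in advance. We therefore treat all local minima at once.

Earlier work on the rate concerns a fixed data set (de Leeuw 1988, 2024). Groenen and Heiser (1996) study local minima by simulation, and Gim and Lee (2026) compute Hessian spectra for networks. Large-sample limits of the minimization problem are studied by Trosset and Priebe (2024) and by Murray and Pickarski (2024). The latter paper is the closest to ours. It uses the loss of a single object, gives an example on the line in which many objects have two stable positions, and finds discontinuous optimal maps for the loss on squared distances. For that loss and exact data, one extra dimension removes all nonglobal minima (Yan and Zhao 2026). The idea that nearly degenerate minima of random potentials produce small Hessian eigenvalues is familiar in physics (Gurarie and Chalker 2003). We know of no earlier proof that the level approaches one at a polynomial rate for sampled data.

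## 2. Notation and Terminology

Except in Result 1 of Section 6 we make the following assumption.

**(A)** *The objects $y_1,\dots,y_n$ are independent draws from a distribution on $\mathbb R^\ell$, with $\ell>p\ge2$. The distribution has mean zero and finite moments of all orders. Its density is bounded, and is bounded away from zero on bounded sets.*

The objects are the rows of $Y$, and the dissimilarities are $\delta_{ij}=|y_i-y_j|$. A configuration is an $n\times p$ matrix $X$ with rows $x_i$ and distances $d_{ij}$. Its stress is

$$\sigma(X)=\sum_{i<j}(\delta_{ij}-d_{ij})^2 .$$

Configurations are centered unless we say otherwise. Brackets $\langle\cdot\rangle$ denote the average over $j=1,\dots,n$.

With probability one $\delta_{ij}>0$ for all $i\ne j$. The same then holds for the $d_{ij}$ at any local minimum (de Leeuw 1984), so that $u_{ij}=(x_i-x_j)/d_{ij}$ is defined. The algorithm iterates the *Guttman transform* $\Gamma$, whose row $i$ is $n^{-1}\sum_{j\ne i}\delta_{ij}u_{ij}$. Let $\Gamma_X$ be its derivative, and put $H=\nabla^2\sigma(X)/2n$. Then $H$ annihilates translations, and $H=I-\Gamma_X$ on centered configurations.

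At a local minimum of rank $p$ the eigenvalues of $\Gamma_X$ lie in $[0,1]$, and rotations account for $p(p-1)/2$ unit eigenvalues. The *level* $\kappa$ is the largest of the remaining eigenvalues. If $\kappa<1$ it is the linear convergence rate of de Leeuw (1988).

Let $S=X'X/n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and let $C=X'Y/n$. For $\tau>0$ we call $X$ *$\tau$-aligned* if

$$\lambda_{p-1}-\lambda_p\ge\tau,\qquad CC'\succeq (S-\lambda_pI)^2+\tau I . \tag{1}$$

The first inequality says that the configuration has a single thinnest direction. The second says that it is sufficiently correlated with the data. The classical scaling solution has $CC'=S^2$, and so satisfies the second inequality with $\tau=\lambda_p^2$.

We use a large radius $R$, to be fixed in Section 6, and we then let $n\to\infty$. The letters $K$ and $c$ denote positive constants that may change from line to line. Until Section 6 they depend only on $p$, $\ell$, $\tau$, the upper bound of the density, and finitely many moments. Constants $K_R$ and $c_R$ may also depend on $R$ and on the lower bounds of the density. *With high probability* means with probability tending to one. We always work on the event that $|\langle y_j\rangle|\le1/R$ and that the finitely many sample moments we need are at most $K$. This event has high probability.

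## 3. The Loss of a Single Object

**Lemma 1:** *At a local minimum we have, for every $i$,*

$$x_i=\frac1n\sum_{j\ne i}\delta_{ij}u_{ij},\qquad \frac1n\sum_{j\neq i}\frac{\delta_{ij}}{d_{ij}}\le2, \tag{2}$$

$$|x_i|\le|y_i|+K,\qquad |y_i|\le4|x_i|+K. \tag{3}$$

*Proof:* The equation in (2) is stationarity. Diagonal block $i$ of $H$ is

$$H_{ii}=\Big(1-\frac1n\Big)I-\frac1n\sum_{j\ne i}\frac{\delta_{ij}}{d_{ij}}(I-u_{ij}u_{ij}') . \tag{4}$$

Its trace is nonnegative and $p/(p-1)\le2$, which gives the inequality in (2). Next, $|x_i|\le\langle\delta_{ij}\rangle\le|y_i|+K$. Thus at least $n/2$ indices $j\ne i$ have $|x_j|+|y_j|\le K$. By (2) one of them has $\delta_{ij}\le4d_{ij}$, which gives the last inequality.
Q.E.D.

In particular $S$ and $C$ are bounded, and (1) implies

$$(S-\lambda_pI)^2\preceq(1-c)^2\,CC' . \tag{5}$$

We now define a smoothed version of the loss incurred by placing an object $y$ at $x$. On each of $\mathbb R^p$ and $\mathbb R^\ell$ fix a smooth function $N$ with $N(v)=|v|$ for $|v|\ge1$, and put $N_r(v)=rN(v/r)$. Then

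$$\big|N_r(v)-|v|\big|\le Kr,\qquad |\nabla^kN_r(v)|\le K(r+|v|)^{1-k}\quad(k=1,2,3).$$

From now on $r=n^{-1/7}$. Given a local minimum $X$, let

$$\phi(y,x)=\tfrac12|x|^2-\big\langle N_{1/n}(y-y_j)\,N_r(x-x_j)\big\rangle .$$

The symbols $\nabla\phi$ and $\nabla^2\phi$ refer to derivatives in $x$. We study $\phi$ for $x$ in the shell $\mathcal S=\{R/5\le|x|\le3R\}$. In polar coordinates $y=\rho\theta$ and $x=\xi u$, with $|\theta|=|u|=1$, we compare it with

$$E=\tfrac12(\xi-\rho)^2+\tfrac12u'Su-u'C\theta . \tag{6}$$

Call an index $j$ *remote* if $|y_j|>\sqrt R$. Put $m_j=R+|y_j|$ for remote $j$, and $m_j=0$ otherwise. Since $R\le|y_j|^2$ for remote $j$, the moment of order $2A+6$ gives

$$\langle m_j^3\rangle\le KR^{-A}\quad\text{for any fixed }A. \tag{7}$$

**Lemma 2:** *There is a constant $T\ge 1$, independent of $R$, such that the following hold for large $R$ and $x\in\mathcal S$.*

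(a) *If $|\nabla\phi(y,x)|\le1$, then $|\xi-\rho|\le T$.*

(b) *In the region $|\xi-\rho|\le T$, each derivative of $\phi-E$ of order $k\in\{1,2,3\}$ in $(\xi,u)$ and of order at most one in $(\rho,\theta)$ is bounded by*

$$K/R+KR^4\big\langle m_j\,(r+|x-x_j|)^{1-k}\big\rangle . \tag{8}$$

*For $k=1$ this is at most $K/R$.*

*Proof:* We have $|\nabla N_r(x-x_j)-u|\le K|x_j|/\xi$ and $N_{1/n}(y-y_j)=\rho+O(1+|y_j|)$. Hence

$$\nabla\phi=(\xi-\rho)u+O(1+\rho/\xi).$$

Because $\rho/\xi\le1+5|\xi-\rho|/R$, part (a) follows.

For (b), observe that $\phi$ differs by a function of $y$ alone from $\langle g_j\rangle$, where

$$g_j=\tfrac12|x-x_j|^2-N_{1/n}(y-y_j)N_r(x-x_j)+\tfrac12N_{1/n}(y-y_j)^2 .$$

If $j$ is not remote the smoothing has no effect, and $g_j=\frac12(|x-x_j|-|y-y_j|)^2$. Taylor's formula gives

$$|x-x_j|=\xi-u'x_j+O(|x_j|^2/R),\qquad |y-y_j|=\rho-\theta'y_j+O(|y_j|^2/R).$$

The same bounds hold for the derivatives of the remainders in polar coordinates, up to order four. By (3), therefore,

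$$g_j=\tfrac12(\xi-\rho-u'x_j+\theta'y_j)^2+O\big((1+|y_j|)^4/R\big),$$

again with derivatives. The leading term, averaged over all $j$, equals $E$ plus a function of $\theta$ plus $(\xi-\rho)\theta'\langle y_j\rangle$. This last term is $O(1/R)$. By (7), so is the contribution of the remote indices to the average of the leading terms.

If $j$ is remote, a Cartesian derivative of $g_j$ of order between $1$ and $k$ in $x$, and at most one in $y$, is bounded by $Km_j\{1+(r+|x-x_j|)^{1-k}\}$. Passing to polar coordinates costs at most a factor $KR^4$. Together with (7) this gives (8), and also the assertion for $k=1$.
Q.E.D.

For $k>1$ the bound (8) is useful only if the points of the configuration do not crowd around $x$. We show next that they do not.

## 4. Distribution of the Points

The law of large numbers does not apply directly to sets defined by $\phi$, because $\phi$ depends on the sample and on the choice of local minimum. We replace $\phi$ by a member of a fixed finite family. The construction is Maurey's sampling argument (Pisier 1981). Write $L=n^{4/7}\log^2n$.

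**Lemma 3:** *There is a family $\mathcal N$ of at most $\exp(K_RL)$ smooth functions, not depending on the sample, with the following property. For every local minimum there is a $\chi\in\mathcal N$ such that*

$$|\nabla\chi-\nabla\phi|\le r^2,\qquad|\nabla^2\chi-\nabla^2\phi|\le r\qquad\text{for }|y|\le4R,\ x\in\mathcal S. \tag{9}$$

*Proof:* Let $W=\langle1+|y_j|\rangle\le K$. Draw $M$ indices independently, choosing $j$ with probability $(1+|y_j|)/nW$. Average the corresponding functions

$$\tfrac12|x|^2-W\,N_{1/n}(y-y_j)N_r(x-x_j)/(1+|y_j|).$$

The average has expectation $\phi$. In the region of (9) each term has gradient at most $K_R$ and Hessian at most $K_R/r$. By Hoeffding's inequality, the probability that at a given point one of the errors exceeds a third of its allowance in (9) is at most $K\exp(-c_RMr^4)$.

These gradients and Hessians are Lipschitz in $(y,x)$ and in the parameters $(W,y_j,x_j)$, with constants polynomial in $n$. Take $M=\lceil K_Rr^{-4}\log n\rceil$. A union bound over a grid of polynomial size shows that some draw is within two thirds of the allowance everywhere. The parameters of that draw are bounded by $Kn$, and rounding them to a grid of mesh $n^{-K}$ uses at most the remaining third. There are at most $n^{KM}$ rounded functions, and $r^{-4}=n^{4/7}$.
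Q.E.D.

Let $P$ be the population distribution, and let $\#A$ be the number of sample objects in $A$. For any nonrandom family of at most $\exp(K_RL)$ Borel sets, with high probability all its members satisfy

$$\tfrac12nP(A)-K_RL\ \le\ \#A\ \le\ 2nP(A)+K_RL . \tag{10}$$

Indeed, Markov's inequality for $\exp(\pm\#A)$ bounds the probability of each violation by $\exp(-K_RL)$, and we may enlarge the constant in (10).

**Lemma 4:** *Let $R$ be large. With high probability, every $\tau$-aligned local minimum has the following properties.*

(a) *If $x\in\mathcal S$ and $\eta\ge r$, at most $KR^{\ell+1}\eta^2n$ points $x_i$ are within distance $\eta$ of $x$.*

(b) *The bound (8) is at most $K/R$ for $k=2$, and at most $K_R\log n$ for $k=3$.*

*Proof:* Part (a) is trivial for $\eta\ge R^{-2}$, because $\ell\ge3$. By enlarging the ball we may therefore assume that $x$ belongs to a fixed $r$-net of $\mathcal S$, that $\eta/r$ is a power of two, and that $\eta\le4R^{-2}$.

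Suppose $|x_i-x|\le\eta$. For $j\ne i$ we have

$$|\nabla N_r(x-x_j)-u_{ij}|\le K\eta/d_{ij}.$$

This is trivial if $d_{ij}<2\eta$. Otherwise $|x-x_j|\ge r$, and it is the usual bound for the difference of two normalized vectors. Both parts of (2) now give $|\nabla\phi(y_i,x)|\le K\eta$. By Lemma 2(a) and (9), $y_i$ belongs to the set

$$\{y:\ |y|\le4R,\ |\nabla\chi(y,x)|\le K\eta\}.$$

These sets form a family to which (10) applies. By (9) again, the one at hand is contained in $A=\{y:|\nabla\phi(y,x)|\le K\eta\}$, with a larger $K$. The density is bounded and $L=o(nr^2)$. It therefore suffices to show that $A$ has volume at most $KR^{\ell+1}\eta^2$.

Choose a unit vector $w$ orthogonal to $u$, and let $e=C'w/|C'w|$. Write $\theta=\gamma e+(1-\gamma^2)^{1/2}\omega$, with $\omega$ a unit vector orthogonal to $e$. By Lemma 2(b),

$$\big(u'\nabla\phi,\ \xi\,w'\nabla\phi\big)=\big(\xi-\rho,\ w'Su-\gamma|C'w|\big)+O(1/R), \tag{11}$$

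and the error has Lipschitz constant $K/R$ in $(\rho,\theta)$. From (1) and (5),

$$|C'w|\ge\sqrt\tau,\qquad |w'Su|=|w'(S-\lambda_pI)u|\le(1-c)|C'w|.$$

On $A$ the left side of (11) is at most $KR\eta\le K/R$. Thus $A$ lies in the rectangle $|\rho-\xi|\le T$, $|\gamma|\le1-c/2$. For fixed $\omega$, the map (11) is, on this rectangle, a small Lipschitz perturbation of an invertible affine function of $(\rho,\gamma)$. It therefore multiplies distances by at least $c$. The section of $A$ has diameter at most $KR\eta$, and area at most $KR^2\eta^2$. Integration over $\omega$, with Jacobian at most $KR^{\ell-1}$, proves (a).

Summing (a) over dyadic radii gives

$$\langle(r+|x-x_j|)^{-3/2}\rangle\le KR^{\ell+1},\qquad \langle(r+|x-x_j|)^{-2}\rangle\le K_R\log n .$$

The case $k=2$ of (b) follows from the first bound, Hölder's inequality, and (7). The case $k=3$ follows from the second bound, because $m_j\le KR$ whenever $|x-x_j|\le1$, by (3).
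Q.E.D.

## 5. A Small Example and Its Perturbations

Rotate the configuration so that $S$ is diagonal, and put $g=\lambda_1-\lambda_p$. In (6) take $t=\xi-\rho$ and $C\theta=(g+a,0,\dots,0,b)'$. This gives a family of functions

$$E_0(a,b;z)=\tfrac12t^2+\tfrac12u'Su-(g+a)u_1-bu_p$$

of $z=(t,u)$, where $|t|\le T$ and $u$ is on the unit sphere. The value $a=b=0$ is on the boundary of the "hard case" of Moré and Sorensen (1983).

Along the curve $t=0$, $u=(\sqrt{1-s^2},0,\dots,0,s)'$, the derivative of $E_0$ is

$$F_0(a,b,s)=\frac{(g+a)s}{\sqrt{1-s^2}}-gs-b\ \approx\ as+\tfrac12gs^3-b . \tag{12}$$

For $b=0$ and small $a$ there is one minimum if $a>0$, and there are two if $a<0$. At $a=0$ they merge into a minimum without curvature. This is the familiar cusp.

We need this behavior to survive perturbations whose third derivatives are large. In the next lemma, gradients and Hessians are taken on the cylinder on which $z$ varies.

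**Lemma 5:** *Suppose $S$ is bounded by $K$ and $\lambda_{p-1}-\lambda_p\ge\tau$. For every sufficiently small $h>0$ there is an $\alpha>0$, independent of $S$, with the following property.*

*Let $\Phi(a,b;z)$ be smooth for $|a|,|b|\le h$. Suppose the derivatives of $\Phi-E_0$ of order one or two in $z$, and at most one in $(a,b)$, are bounded by $\alpha$. Suppose the third derivatives of $\Phi$ in $z$ are bounded by $\Lambda\ge1$. Then for $0<\varepsilon\le\alpha$ there is a set of $(a,b)$, of area at least $c\varepsilon^3/\Lambda^2$, on which, for every $z$,*

$$|\nabla\Phi|\le\varepsilon^2/\Lambda\ \text{ and }\ \nabla^2\Phi\succeq-\alpha I\quad\text{imply}\quad\lambda_{\min}(\nabla^2\Phi)\le K\varepsilon . \tag{13}$$

*Proof:* We first locate the points that can satisfy the hypotheses of (13). Suppose $E_0(0,0;\cdot)$ has zero gradient and positive semidefinite Hessian at $z$. Then $t=0$ and $(S-\nu I)u=ge_1$ for some $\nu$, and $S-\nu I$ is positive semidefinite on $u^\perp$.

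If $\nu\ne\lambda_p$, then $u_p=0$, so $e_p$ is a tangent direction and $\nu<\lambda_p$. But then $|u|=g/(\lambda_1-\nu)<1$. Hence $\nu=\lambda_p$, and $u=e_1$. By compactness, if $|a|$, $|b|$ and $\alpha$ are small enough, every $z$ satisfying the hypotheses of (13) lies in any prescribed neighborhood of $(0,e_1)$, uniformly in $S$.

Near this point we use the coordinates $q=(t,u_2,\dots,u_{p-1})$ and $s=u_p$. The function $E_0$ is even in $q$. At the origin its Hessian in $q$ is diagonal, with entries $1$ and $\lambda_k-\lambda_p$ for $2\le k<p$. Choose $h<g/2$ so small that this Hessian stays uniformly positive definite for $|a|,|b|,|q|,|s|\le h$, and so that $|F_0+b|\le h/2$ there.

For $\alpha$ small compared with $h$, the function $\Phi$ has a unique minimizer $q(a,b,s)=O(\alpha)$ over $|q|\le h$, and this minimizer has bounded first derivatives. Let $F(a,b,s)$ be the value of $\Phi_s$ at the minimizer. Implicit differentiation gives

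$$F=F_0+O(\alpha),\qquad F_a=O(1),\qquad F_b=-1+O(\alpha),$$

$$F_s=\Phi_{ss}-\Phi_{sq}\Phi_{qq}^{-1}\Phi_{qs}=(g+a)(1-s^2)^{-3/2}-g+O(\alpha). \tag{14}$$

Thus $F=0$ has a unique solution $b=B(a,s)$ in $(-h,h)$, and $B$ has bounded first derivatives. Put

$$D(a,s)=F_s(a,B(a,s),s),\qquad m(a)=\min_{|s|\le h}D(a,s).$$

Both functions have Lipschitz constant $K\Lambda$. By (14) we have $m(a)=a+O(\alpha)$, so that $m(-h)<0$ and $m(h)>\varepsilon$. The set of $a$ with $0\le m(a)\le\varepsilon$ therefore has length at least $c\varepsilon/\Lambda$.

Fix such an $a$, and let $s_a$ attain the minimum. We have $D(a,\cdot)\ge0$ and $B_s=-D/F_b\ge D/2$. Integrating the derivative of $D^2$ gives, for all $|s|\le h$,

$$D(a,s)^2\le\varepsilon^2+K\Lambda\Big|\int_{s_a}^sD\Big|\le\varepsilon^2+K\Lambda\,|B(a,s)-B(a,s_a)| . \tag{15}$$

Now take any $b$ within $\varepsilon^2/\Lambda$ of $B(a,s_a)$. By (14), $a$ and $s_a^2$ are $O(\alpha)$, and hence $b=O(\sqrt\alpha)$. So for small $\alpha$, any $z$ satisfying the hypotheses of (13) has coordinates $|q|,|s|\le h$.

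The bound on the gradient at $z$ shows, in turn, that $q-q(a,b,s)$, $F(a,b,s)$ and $b-B(a,s)$ are $O(\varepsilon^2/\Lambda)$. Then (15) gives $D(a,s)\le K\varepsilon$. The Schur complement in (14), evaluated at $(a,b;z)$, differs from $D(a,s)$ by at most $K\varepsilon^2$. Hence the Hessian in these coordinates has an eigenvalue at most $K\varepsilon$. It differs from the Hessian on the cylinder by a term of the order of the gradient, and (13) follows.

The set of $(a,b)$ where (13) fails is a projection of a countable union of compact sets, so it is measurable. Fubini's theorem now gives the bound on the area.
Q.E.D.

Observe that (13) applies to *every* stable position of the object. This is what makes the next theorem independent of the choice of local minimum.

## 6. Rate of Convergence

**Theorem 1:** *Assume (A), and let $\tau>0$. There is a $c>0$ such that, with high probability, every $\tau$-aligned local minimum $X$ has the following property. For all $\varepsilon$ with $n^{-1/7}\log^2n\le\varepsilon\le1$, at least*

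$$c\,n\,\varepsilon^3/\log^2n$$

*eigenvalues of $\Gamma_X$ lie in $[1-\varepsilon,1]$. In particular*

$$\kappa\ \ge\ 1-n^{-1/7}\log^2n . \tag{16}$$

*Proof:* We find a large set of possible objects whose stable positions are all nearly flat, show that the sample meets this set often, and then count eigenvalues. We work first with powers of two $\varepsilon$ between $c_0r\log^2n$ and $\alpha$, where $c_0>0$ is any fixed constant.

Take $S$ diagonal, and write $C^+=C'(CC')^{-1}$. Since $ge_1=(S-\lambda_pI)e_1$, inequality (5) gives $|C^+ge_1|\le1-c$. Since $\ell>p$, the null space of $C$ contains unit vectors $\omega$. For $f$ near $ge_1$ we can therefore put

$$\theta=C^+f+(1-|C^+f|^2)^{1/2}\omega,\qquad f=(g+a,f_2,\dots,f_{p-1},b)' .$$

Then $|\theta|=1$ and $C\theta=f$. The derivative of $\theta$ in $f$ is bounded, and surface measure on the sphere is at least $c\,df\,d\omega$. If $\ell=p+1$, then $d\omega$ is counting measure on two points.

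Choose $h$ in Lemma 5 small enough for this parametrization, and take the corresponding $\alpha$. Fix $\rho\in[R,2R]$, $\omega$, and $|f_2|,\dots,|f_{p-1}|\le c\alpha$. By Lemmas 2(b) and 4(b), the function

$$\Phi(a,b;t,u)=\phi\big(\rho\theta,(\rho+t)u\big)$$

satisfies the hypotheses of Lemma 5, with $\Lambda=K_R\log n$, provided $R$ is large enough. We now fix such an $R$.

Let $A_\varepsilon$ be the set of $y$, with $R\le|y|\le2R$, such that for every $x\in\mathcal S$

$$|\nabla\phi|\le2r^2\log n\ \text{ and }\ \nabla^2\phi\succeq-2r(\log n)I\quad\text{imply}\quad\lambda_{\min}(\nabla^2\phi)\le K_1\varepsilon . \tag{17}$$

An $x$ satisfying the hypotheses of (17) has $|t|\le T$, by Lemma 2(a). The derivative $J$ of the map $z\mapsto x$ has singular values between $1$ and $3R$, and

$$\nabla\Phi=J'\nabla\phi,\qquad \nabla^2\Phi=J'\nabla^2\phi\,J+O(R|\nabla\phi|).$$

Moreover $\varepsilon^2/\Lambda\ge c_Rr^2\log^3n$. So for large $n$, and a suitable constant $K_1$, property (13) implies (17). Integrating the area bound of Lemma 5 over the remaining parameters, and using the lower bound on the density, we find

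$$P(A_\varepsilon)\ge c_R\,\varepsilon^3/\log^2n . \tag{18}$$

For $\chi\in\mathcal N$ define $A_\varepsilon(\chi)$ in the same way, with three changes. Replace $\phi$ by $\chi$, omit the two factors $2$, and replace $K_1\varepsilon$ by $K_1\varepsilon+r$. These Borel sets do not depend on the sample, so (10) applies to them. If $\chi$ satisfies (9), then $A_\varepsilon\subset A_\varepsilon(\chi)$. Since $n\varepsilon^3/\log^2n\ge c_0^3L\log^2n$, it follows from (10) and (18) that

$$\#A_\varepsilon(\chi)\ge c_R\,n\varepsilon^3/\log^2n . \tag{19}$$

Let $y_i\in A_\varepsilon(\chi)$. By (3) we have $x_i\in\mathcal S$. We compare the derivatives of $\phi$ at $(y_i,x_i)$ with (2) and (4). Smoothing the dissimilarities changes the gradient by $O(1/n)$ and the Hessian by $O(1/nr)$. Smoothing the distances affects only the indices with $d_{ij}<r$. There are at most $K_Rr^2n$ of these, by Lemma 4(a), and they have $\delta_{ij}\le KR$. Their contribution to $\nabla^2\phi$ is therefore at most $K_Rr$ in norm, while their contribution to (4) is negative semidefinite. Hence

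$$|\nabla\phi(y_i,x_i)|\le K_Rr^2,\qquad 0\preceq H_{ii}\preceq\nabla^2\phi(y_i,x_i)+K_RrI .$$

By (9) the same relations hold for $\chi$. The definition of $A_\varepsilon(\chi)$ now gives, for large $n$, a unit vector $v_i$ with $v_i'H_{ii}v_i\le2K_1\varepsilon$.

The displacements that move a single one of these points $x_i$ along $v_i$ are orthonormal. The compression of $H$ to their span is positive semidefinite, with mean eigenvalue at most $2K_1\varepsilon$. At least half of its eigenvalues are therefore at most $4K_1\varepsilon$. By the minimax principle $H$ has at least as many such eigenvalues, and only $p$ of them belong to translations.

Given the $\varepsilon$ of the theorem, apply this result and (19) to the largest power of two not exceeding $\varepsilon\min\{\alpha,1/4K_1\}$. This gives the stated count. The count tends to infinity, so it eventually exceeds $p(p-1)/2$, and (16) follows.
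Q.E.D.

The lower bound on the density was used only for $R\le|y|\le2R$, and $R$ does not depend on that bound. Thus the theorem also holds for a normal distribution truncated at a sufficiently large fixed radius. It is not an effect of ever more extreme observations.

The assumption $\ell>p$ is essential, as a routine calculation shows.

**Result 1.** Suppose $\ell=p$, and let $X$ be the centered data, of rank $p$ and diameter $d_{\max}$. Then

$$1-\kappa\ge\lambda_p/d_{\max}^2 .$$

To see this, let $Z$ be centered and orthogonal to the rotations, so that $X'Z$ is symmetric. Double centering the matrix with entries $(x_i-x_j)'(z_i-z_j)$ gives $-(XZ'+ZX')$, and does not increase the Frobenius norm. The quadratic form of $H$ at $Z$ is therefore

$$\frac1n\sum_{i<j}\{u_{ij}'(z_i-z_j)\}^2\ge\frac{\|XZ'+ZX'\|_F^2}{2n\,d_{\max}^2}\ge\frac{\lambda_p}{d_{\max}^2}\|Z\|_F^2 .$$

For a nonsingular normal population in $p$ dimensions this gives $1-\kappa\ge c/\log n$ with high probability. For a bounded population of full rank the level stays away from one.

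**Result 2.** Under (16), the usual accelerations cannot remove the polynomial growth in the number of iterations. Consider a method whose linearization multiplies the error by $Q(H)$ in $k$ steps, where $Q$ has degree at most $k$ and $Q(0)=1$. We ask that it halve every error orthogonal to the rigid motions.

If the method uses step sizes between zero and twice the Guttman step, then $Q(t)\ge1-2kt$ for $0\le t\le1/2$. It thus needs $k\ge n^{1/7}/(4\log^2n)$.

If it uses arbitrary step sizes and momentum terms, subject only to $|Q|\le1$ on $[0,1]$, then Markov's polynomial inequality gives $|Q'|\le2k^2$ on that interval. It thus needs $k\ge n^{1/14}/(2\log n)$.

## 7. Local Minima with Good Fit

We now verify (1) for solutions with good fit, and we count these solutions. Use the principal axes of the population as coordinates, with variances $\mu_1\ge\dots\ge\mu_\ell$. Let $\hat Y$ consist of the first $p$ columns of $Y$, centered. Write $\|X\|^2=\langle|x_j|^2\rangle$, and let $\bar\sigma=2\sigma/n^2$ be the mean squared residual.

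**Lemma 6:** *Let $X$ and $Z$ be centered $n\times p$ configurations whose distances differ by at most $e$ in root mean square, where $0<e\le1$. Then $\|XQ-Z\|\le Ke^{1/8}$ for some orthogonal $Q$. Here $K$ depends only on $p$ and on a bound for $\langle|z_j|^4\rangle$.*

*Proof:* Let $\epsilon_i$ be the mean absolute difference of the distances from point $i$. The mean of the $\epsilon_i^2$ is at most $e^2$, and $|x_i|\le\langle d_{ij}(X)\rangle\le|z_i|+\epsilon_i+K$. By the Cauchy–Schwarz inequality the squared distances differ by at most $Ke$ in mean absolute value. By double centering, the same holds for the entries of $XX'-ZZ'$.

Obtain $X_0$ and $Z_0$ by setting to zero the rows with $|z_i|+\epsilon_i>e^{-1/4}$. The fourth moment gives $\|X-X_0\|^2+\|Z-Z_0\|^2\le Ke^{1/2}$. The entries of $X_0X_0'-Z_0Z_0'$ are at most $Ke^{-1/2}$ in absolute value, so their mean square is at most $Ke^{1/2}$. Together these bounds give $\|XX'-ZZ'\|_F\le Kne^{1/4}$. The rank is at most $2p$, so the same bound holds for the trace norm $\|\cdot\|_1$.

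Put $U=(XX')^{1/2}$ and $V=(ZZ')^{1/2}$. Then $\|X'Z\|_1=\|UV\|_1\ge\operatorname{tr}UV$, and hence

$$n\min_Q\|XQ-Z\|^2\le\|U-V\|_F^2\le\|U^2-V^2\|_1 .$$

The last step is the inequality of Powers and Størmer (1970), valid for all positive semidefinite $U$ and $V$.
Q.E.D.

**Theorem 2:** *Assume (A) and $\mu_{p-1}>\mu_p$. There are $\zeta>0$ and $\tau>0$, depending only on the distribution of the first $p$ principal components, with the following property. If $\mu_{p+1}+\dots+\mu_\ell\le\zeta$, then for some $c>0$, with high probability:*

(a) *every global minimum has $\bar\sigma\le3\zeta$;*

(b) *every local minimum with $\bar\sigma\le3\zeta$ is $\tau$-aligned, and satisfies the conclusions of Theorem 1;*

(c) *there are at least $2^{\lfloor cn\rfloor}$ pairwise noncongruent local minima with $\bar\sigma\le3\zeta$.*

*Proof:* In this proof $K$ depends only on the distribution of the first $p$ components. We write $o_\zeta$ for quantities that become arbitrarily small if we take $\zeta$ small, depending only on that distribution, and then $n$ large.

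The residual of $\hat Y$ for a pair is at most the distance between the two objects in the discarded coordinates. Thus $\bar\sigma(\hat Y)\le2\zeta+o(1)$, which proves (a).

If $\bar\sigma(X)\le3\zeta$, Lemma 6 gives $\|X-\hat Y\|=o_\zeta$ after an orthogonal transformation. Put $G=\operatorname{diag}(\mu_1,\dots,\mu_p)$. Both $S$ and the first $p$ columns of $C$ equal $G+o_\zeta$, and the other columns can only increase $CC'$. Since $G^2-(G-\mu_pI)^2\succeq\mu_p^2I$, condition (1) holds with $\tau=\frac12\min\{\mu_p^2,\mu_{p-1}-\mu_p\}$. This proves (b).

For (c), let $R$ be a new large constant. With high probability there is a set $\mathcal I$ of $\lfloor cn\rfloor$ objects within distance $\zeta$ of $Re_\ell$, provided $c<1/2$ is small. For any configuration let $\bar x$ be the centroid of the points outside $\mathcal I$, and put

$$v(X)=\frac1n\sum_{j\notin\mathcal I}\hat y_{jp}(x_j-\bar x).$$

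For a choice of signs $\pi_i=\pm1$, $i\in\mathcal I$, define

$$\Omega_\pi=\{X:\ \pi_i\,(x_i-\bar x)'v(X)\ge0\ \text{ for all }i\in\mathcal I\},$$

where $X$ need not be centered. This set is closed and invariant under congruences. Stress tends to infinity with the norm of the centered configuration, so it attains its minimum over $\Omega_\pi$.

Move the rows of $\hat Y$ in $\mathcal I$ to $\pi_iRe_p$. The result has $\bar x=o_\zeta$ and $v=\mu_pe_p+o_\zeta$, so it belongs to $\Omega_\pi$. The move changes $\bar\sigma^{1/2}$ by at most $KR\sqrt c$. For small $c$, any minimizer $X$ over $\Omega_\pi$ therefore has $\bar\sigma\le3\zeta$. After a congruence we have $\|X-\hat Y\|=o_\zeta$, and again $\bar x=o_\zeta$ and $v(X)=\mu_pe_p+o_\zeta$.

We claim that no constraint is active at $X$. For $i\in\mathcal I$ let $\psi(x)$ be the root mean square, over $j\ne i$, of $\delta_{ij}-|x-x_j|$. In root mean square we have $\delta_{ij}=R+o_\zeta+O(1/R)$. For $x=\xi u$ with $\xi\ge R/2$ we have, in the same sense,

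$$|x-x_j|=\xi-u'\hat y_j+o_\zeta+O(1/R).$$

It follows that

$$\psi(\xi u)\ge(u'Gu)^{1/2}-o_\zeta-K/R,\qquad \psi(\pm Re_p)\le\mu_p^{1/2}+o_\zeta+K/R .$$

For $|x|\le R/2$ we have $\psi(x)\ge R/2-K$.

Suppose constraint $i$ is active. Then either $|x_i|\le R/2$, or the direction $u$ of $x_i$ has $u_p=o_\zeta$, so that $u'Gu\ge\mu_{p-1}-o_\zeta$. For large $R$ and small $\zeta$ we have $\psi(x_i)>\psi(\pi_iRe_p)$ in both cases. Moving $x_i$ to $\pi_iRe_p$ lowers the stress. It does not change $\bar x$ or $v(X)$, and it keeps the configuration in $\Omega_\pi$. This is a contradiction.

So $X$ is interior to $\Omega_\pi$, and is an unconstrained local minimum. The strict signs are invariant under congruence, and thus different choices of $\pi$ give noncongruent minima.
Q.E.D.

The minima in (c) are separated by barriers, because stress is strictly larger everywhere on the boundary of $\Omega_\pi$.

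## 8. Summary and Conclusions

For Euclidean data satisfying (A), scaled with unit weights in at least two dimensions, we have proved that the level tends to one at a polynomial rate, simultaneously at all local minima satisfying (1). If the population is close to $p$-dimensional and $\mu_{p-1}>\mu_p$, these include the global minimum and exponentially many other minima of low stress. For such data both of de Leeuw's predictions about large problems are correct. A better starting configuration can change the minimum that is reached, but it cannot lead to a minimum with good fit at which the level is bounded away from one.

The results are asymptotic, and we have not tried to make the bounds numerically useful at practical sample sizes. We do not claim that the exponent $1/7$ is best possible. In the example (12), curvature below $\varepsilon$ at the best position occurs on a parameter set of area of order $\varepsilon^{5/2}$. This suggests $1-\kappa\approx n^{-2/5}$ at the global minimum, which we have not proved. We also have no result for local minima that violate (1), or for nonmetric scaling.

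The small curvature in our proof already appears in the $p\times p$ diagonal blocks (4) of the Hessian. For fixed $p$ these blocks can be computed in about the time of one iteration, and they identify objects that delay convergence. It seems more promising to give those objects their own step sizes than to search for a better common one.
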